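# Complex Step Sizes and Sharp Minimax Bounds for Constrained Projected Bellman Error Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal difference (GTD) methods minimize the mean squared projected Bellman error. This objective contains the inverse of a feature covariance matrix that can only be sampled. We determine the statistical cost of that inverse in terms of a lower bound $\beta$ on the eigenvalues of the matrix. We assume i.i.d. transitions, features of norm at most one in any dimension, parameters constrained to the unit ball, and a fourth-moment condition that we show cannot be dropped. For small $\varepsilon$ and $\beta$, the minimax number of samples needed for excess error $\varepsilon$ is

$$\Theta\left(\frac1{\varepsilon^2}+\frac{\log^2(1/\varepsilon)}{\beta\log(1/\beta)}\right).$$

We also find the exact constant at the threshold. If the sample size $T$ satisfies $\beta T\log T\to c$, the best achievable approximation factor is $\coth^2(2\sqrt c)$. The algorithm runs logarithmically many copies of the GTD dual update with complex step sizes and combines them linearly. The lower bounds hold for all estimators and use problems in which the constraint is active.

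## 1 INTRODUCTION

Off-policy evaluation with linear function approximation is commonly posed as minimization of the mean squared projected Bellman error (MSPBE):

$$\min_{\theta\in\Theta}\ell(\theta),\qquad \ell(\theta)=\tfrac12\|b-A\theta\|^2_{M^{-1}}. \tag{1}$$

Here $\Theta$ is convex, $M$ is the covariance matrix of the features, and the learner sees only noisy samples of $b$, $A$ and $M$. Raj, Joulani, György and Szepesvári (2022) study (1) as a linear composition problem. They stress that unbiased samples of the three inputs do not give unbiased gradients, because of the factor $A^\top M^{-1}$. GTD methods (Sutton et al., 2009) deal with this by maintaining a dual variable that tracks $M^{-1}(b-A\theta)$.

Raj et al. obtain an error of $\mathcal O(1/(\beta T))$ from $T$ samples, where $M\succeq\beta I$. This removes the strong convexity parameter of $\ell$ from the rate, but it keeps $\beta$. With normalized features in dimension $d$ we always have $\beta\le1/d$, so the remaining factor is large. Their result suggests two questions.

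1. **The cost of the inverse.** Must $1/\beta$ multiply a power of $1/\varepsilon$ in the sample complexity? What is the true dependence, over all estimators?

2. **Learning with fewer than $1/\beta$ samples.** In this range the empirical covariance can be singular, and the bound $1/(\beta T)$ says nothing. How well can (1) be solved there?

We answer both questions for i.i.d. samples and a ball constraint, under a fourth-moment condition (Assumption 2.2).

### 1.1 Contributions

All results below use the assumptions of Section 2.

- **Exponential dependence on $\beta T$.** We give a one-pass algorithm whose excess error is at most a constant times
$$\min\left\{e^{-\beta T/2}+T^{-1/2},\ \ e^{-\sqrt{2\beta T\log T}}+T^{-1/4}\right\}$$
(Theorem 1). It does not require $A$ to be invertible, and its tuning does not involve the importance ratios.

- **The sample complexity.** The formula in the abstract is correct up to constant factors (Theorem 2). Without the fourth-moment condition, $\Omega(1/(\beta\varepsilon))$ samples are needed already in dimension two (Lemma 5.3).

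- **The exact threshold.** If $\beta T\log T\to c$, the infimum of the factors $\Gamma$ for which one can guarantee $\mathbb E\ell(\hat\theta)\le\Gamma\min_\Theta\ell+o(1)$ is $\coth^2(2\sqrt c)$. The optimal relative error for estimating $\ell$ is $\operatorname{sech}(2\sqrt c)$ (Theorem 3).

- **Bounded condition number.** If $\beta I\preceq M\preceq\kappa\beta I$ for a fixed $\kappa$, the optimal factor is a step function of the sample size exponent, with jumps at $T=\beta^{-k/(k+1)}$. We compute its value between consecutive jumps (Theorem 4).

The main tool is a dimension-free variance bound for the GTD dual update at complex step sizes (Lemma 3.1). It lets us extrapolate in the step size, and so transfers estimators for unseen species from counts to arbitrary feature vectors.

Our lower bounds use problems with $\min_\Theta\ell>0$. We make no optimality claim for the subclass in which $\Theta$ contains a solution of $A\theta=b$. On that subclass, the rate of Raj et al. is better than ours once $T\gg\beta^{-2}$.

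### 1.2 Related Work

The relevant literature falls into three groups.

- **Finite-time bounds for TD and GTD.** Liu et al. (2018) and Raj et al. (2022) bound the objective through a saddle-point formulation. Kaledin et al. (2020), Li et al. (2023) and Haque et al. (2024) bound the iterates. These off-policy guarantees depend polynomially on inverse eigenvalues. Eigenvalue-free rates of order $d/T$ are known for least squares (Bach and Moulines, 2013) and on-policy TD (Kobeissi and Berthier, 2026). They are informative when $T$ exceeds $d$.

- **Quadratic functionals with unknown covariance.** The closest work is that of Kong and Valiant (2018). They estimate $b^\top M^{-1}b$ from $o(d)$ samples by approximating $1/x$ with a polynomial and estimating each monomial by a sum over increasing chains of samples. Their guarantee for this quantity assumes a bounded condition number and moment conditions on the whitened coordinates. Related products appear in higher-order influence functions (Robins et al., 2008). Our statistic is a generating function for the Kong–Valiant chain sums, and the upper bound in Theorem 4 uses their idea. The new ingredient is the variance bound, which allows unbounded condition numbers and yields the optimal constant.

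- **Estimating the unseen.** Logarithmic savings in sample size are known for properties of discrete distributions (Valiant and Valiant, 2011; Orlitsky et al., 2016). The second term of our sample complexity has the form that Wu and Yang (2019) found, up to constant factors, for support size estimation. We borrow Poissonization, Chebyshev-type filters and matched priors from this literature. Polyanskiy and Wu (2019) analyze such problems by complex analysis. All these methods work with visit counts, which general features do not provide.

Runs with different step sizes are also combined in Richardson–Romberg extrapolation (Dieuleveut et al., 2020). That method extrapolates toward step size zero, whereas we extrapolate toward large steps.

| | Samples for error $\varepsilon$ | Setting | Matching lower bound |
|---|---|---|---|
| Raj et al. (2022) | $1/(\beta\varepsilon)$ | $A\theta^*=b$ | not given |
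| Kong and Valiant (2018) | $d^{1-1/\mathcal O(\log(1/\varepsilon))}$, for fixed $\varepsilon$ | estimation, bounded condition number | not for this exponent |
| Theorem 2 | $\varepsilon^{-2}+\frac{\log^2(1/\varepsilon)}{\beta\log(1/\beta)}$ | ball constraint, Assumption 2.2 | yes |

Table 1: Comparison with the closest results. The three settings differ as indicated.

## 2 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a positive semidefinite $Q$, $\|v\|_Q^2=v^\top Qv$. The transpose never conjugates. The vectors $\mathbf e_s$ form the standard basis, and $P_j(x)=e^{-x}x^j/j!$. The letter $C$ denotes an absolute constant that may change between lines, and $C_\alpha$ may also depend on $\alpha$.

**Samples.** A transition consists of features $\phi,\phi'\in\mathbb R^d$, a reward $r$ and an importance ratio $\rho$. The sampling distribution of the state is arbitrary. With discount factor $\gamma$, set

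$$\zeta=\rho\,(r,\ \phi-\gamma\phi')\in\mathbb R^{d+1},\qquad M=\mathbb E[\phi\phi^\top],\qquad Z=[b,A]=\mathbb E[\phi\zeta^\top].$$

For $v(\theta)=(1,-\theta)$, the weighted TD error is $\zeta^\top v(\theta)$, and

$$\ell(\theta)=\tfrac12\|v(\theta)\|_Q^2,\qquad Q=Z^\top M^{-1}Z .$$

We write $\ell^*=\min_\Theta\ell$.

**Assumption 2.1.** The transitions are i.i.d., $\|\phi\|\le1$ and $M\succeq\beta I$. The set $\Theta$ is a nonempty closed convex subset of the unit ball.

**Assumption 2.2.** Let $\Pi_\lambda$ project onto the eigenspaces of $M$ with eigenvalue at least $\lambda$. Then

$$\mathbb E\|\zeta\|^4\le K^4,\qquad \mathbb E\|Z^\top M^{-1}\Pi_\lambda\phi\|^4\le K^4\quad\text{for all }\lambda>0 .$$

The second condition bounds the fourth moment of each principal component regression of $\zeta$ on $\phi$. It follows from the first in two standard cases.

- For one-hot features, which include state aggregation, the regression equals $\mathbb E[\zeta\mid\phi]$ or zero at each state. Jensen's inequality gives the claim.
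- If $\|y^\top\phi\|_{L_4}\le C_4\|y^\top\phi\|_{L_2}$ for all $y$, Minkowski's inequality gives the claim with $C_4K$ in place of $K$.

**Minimax quantities.** Fix $\gamma\in[1/2,1)$. Let $\mathcal C(\beta)$ be the class of problems, in all dimensions, that satisfy both assumptions with $K=3$ and with $\Theta$ the unit ball. Any larger constant $K$ gives the same results. Let $\mathcal C(\beta,\kappa)$ be the subclass with $M\preceq\kappa\beta I$.

The *sample complexity* $T^*(\varepsilon,\beta)$ is the least $T$ for which some estimator $\hat\theta\in\Theta$ achieves $\mathbb E\ell(\hat\theta)-\ell^*\le\varepsilon$ throughout $\mathcal C(\beta)$. For a sequence of classes indexed by $T\to\infty$ we define two constants.

- $\Gamma^*$ is the infimum of all $\Gamma$ for which some estimators satisfy $\mathbb E\ell(\hat\theta)\le\Gamma\ell^*+o(1)$, uniformly over the class.
- $\Delta^*$ is the infimum of all $\Delta$ for which some estimators satisfy $\mathbb E|\hat\ell(\theta)-\ell(\theta)|\le\Delta\ell(\theta)+o(1)$, uniformly over the class and over $\theta\in\Theta$.

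### 2.1 Poisson Sampling

Our estimators use $N\sim\mathrm{Poi}(n)$ samples, for a suitable $n<T$. In the analysis, the samples $o=(\phi,\zeta)$ are the marks of a unit-rate Poisson process on $[0,n]$. We use two standard facts.

1. **Isometry** (Ikeda and Watanabe, 1989, Section II.3). The integral of a predictable, square-integrable $f(t,o)$ against the compensated process has mean zero and second moment $\int_0^n\mathbb E\|f(t,o)\|^2dt$.

2. **Poincaré inequality** (Last and Penrose, 2017, Theorem 18.7). Let $H$ be a square-integrable functional, and let $D_{t,o}H$ be its change when the point $(t,o)$ is inserted. Then $\mathbb E\|H-\mathbb EH\|_F^2\le\int_0^n\mathbb E\|D_{t,o}H\|_F^2\,dt$.

In both statements $o$ is an independent sample. The complex and matrix versions follow coordinatewise.

For a scalar function $f$, define the filtered matrix

$$Q[f]=Z^\top M^{-1/2}f(nM)M^{-1/2}Z .$$

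Thus $Q[1]=Q$. Bessel's inequality gives $\|M^{-1/2}Z\|_F^2\le\mathbb E\|\zeta\|^2\le K^2$. Hence

$$\|Q[f]\|_F\le K^2\max_{x\in\operatorname{spec}(nM)}|f(x)|,\qquad \ell\le K^2\ \text{ on }\Theta. \tag{2}$$

## 3 FROM STEP SIZES TO SPECTRAL FILTERS

For a step size $\eta\in\mathbb C$, start from $Y_1=0\in\mathbb C^{d\times(d+1)}$ and compute

$$\delta_i=\zeta_i-Y_i^\top\phi_i,\qquad Y_{i+1}=Y_i+\eta\,\phi_i\delta_i^\top,\qquad S(\eta)=\frac1n\sum_{i=1}^N\zeta_i\phi_i^\top Y_i. \tag{3}$$

The vector $Y_iv(\theta)$ is the dual iterate of GTD2 when the primal variable is frozen at $\theta$. So (3) runs that update for every $\theta$ at once.

**Lemma 3.1 (Mean and variance).** Under Assumptions 2.1 and 2.2, for every $\eta\ne0$,

$$\mathbb ES(\eta)=Q\left[1-\frac{1-e^{-\eta x}}{\eta x}\right]. \tag{4}$$

Define

$$q=|\eta|^2\int_0^{n\|M\|}e^{-2x\operatorname{Re}\eta}dx,\qquad V=|\eta|\int_0^{n\|M\|}e^{-x\operatorname{Re}\eta}dx .$$

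If $q<1$, then

$$\left(\mathbb E\|S(\eta)-\mathbb ES(\eta)\|_F^2\right)^{1/2}\le\frac{K^2}{\sqrt n}\left(1+\frac{(1+V)^2}{1-q}\right). \tag{5}$$

*Proof.* We have $\|Y_i\|_F\le(1+|\eta|)^N\sum_{j\le N}\|\zeta_j\|$, and the right side has a finite fourth moment. All moments used below are therefore finite.

*Step 1: the mean.* Let $Y(t)$ be the iterate after the points in $[0,t)$ have been processed, and put $\delta(t,o)=\zeta-Y(t)^\top\phi$. The drift of $Y$ is $\eta(Z-MY)$. With $\widetilde{\mathcal P}$ the compensated process, variation of constants gives

$$Y(t)=\bar Y(t)+\eta\int_{t'<t}e^{-\eta(t-t')M}\tilde\phi\;\delta(t',\tilde o)^\top\,\widetilde{\mathcal P}(dt',d\tilde o), \tag{6}$$

where $\tilde o=(\tilde\phi,\tilde\zeta)$ and $\bar Y(t)=M^{-1}(I-e^{-\eta tM})Z$. Thus $\mathbb ES(\eta)=\frac1n\int_0^nZ^\top\bar Y(t)\,dt$, which is (4).

*Step 2: inserting a sample.* Write $nS(\eta)=\sum_i\zeta_i\zeta_i^\top-H$ with $H=\sum_i\zeta_i\delta_i^\top$. The first sum has variance $n\mathbb E\|\zeta\|^4\le nK^4$.

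Iterating the identity $\delta_i=\zeta_i-\eta\sum_{j<i}(\phi_i^\top\phi_j)\delta_j$ gives

$$H=\sum_{k\ge0}\ \sum_{i_0<\dots<i_k}(-\eta)^k\Big(\prod_{a=1}^k\phi_{i_a}^\top\phi_{i_{a-1}}\Big)\zeta_{i_k}\zeta_{i_0}^\top .$$

Inserting a point $(t,o)$ adds exactly the chains that contain it. Each such chain splits into a part before $t$ and a part after $t$, either of which may be empty. Summing over the two parts separately yields

$$D_{t,o}H=\delta^{\leftarrow}(t,o)\,\delta(t,o)^\top .$$

Here $\delta^\leftarrow$ is defined like $\delta$, but from the points after $t$, processed in reverse order.

For fixed $(t,o)$, let $w(t,o)=\mathbb E\|\delta(t,o)\|^2$. The two factors above are independent, and time reversal gives $\mathbb E\|\delta^\leftarrow(t,o)\|^2=w(n-t,o)$. By the Poincaré and Cauchy–Schwarz inequalities,

$$\mathbb E\|H-\mathbb EH\|_F^2\le\int_0^n\mathbb E_o[w(t,o)\,w(n-t,o)]\,dt\le\|w\|_2^2. \tag{7}$$

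The norm $\|\cdot\|_2$ is taken with respect to $dt$ on $[0,n]$ times the law of $o$.

*Step 3: an integral equation for $w$.* Let $w_0(t,o)=\|\zeta-\bar Y(t)^\top\phi\|^2$. The isometry applied to (6) gives $w=w_0+\mathcal Kw$, where $\mathcal K$ has the nonnegative kernel

$$\mathcal K(t,o;t',\tilde o)=\mathbf 1\{t'<t\}\,|\eta|^2\,\big|\phi^\top e^{-\eta(t-t')M}\tilde\phi\big|^2 .$$

Its integral over $(t',\tilde o)$ is at most

$$|\eta|^2\int_0^n\phi^\top Me^{-2u(\operatorname{Re}\eta)M}\phi\,du\le q\|\phi\|^2\le q .$$

By symmetry, its integral over $(t,o)$ is also at most $q$. Schur's test shows that $\mathcal K$ has norm at most $q$ on $L_2$. Therefore $\|w\|_2\le\|w_0\|_2/(1-q)$.

*Step 4: the source term.* We have

$$I-e^{-\eta tM}=\int_0^{\|M\|}\eta t\,e^{-\eta t\lambda}\,\Pi_\lambda\,d\lambda .$$

By Assumption 2.2 and Minkowski's inequality, $\bar Y(t)^\top\phi$ has $L_4$ norm at most $KV$ for all $t\le n$. So $\|w_0\|_2\le\sqrt n\,K^2(1+V)^2$. Together with (7), this proves (5). □

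**Remark.** (i) Let $\eta=1-z$ with $|z|=R<1$. Then $2\operatorname{Re}\eta=|\eta|^2+1-R^2$, so

$$q\le\frac{|\eta|^2}{2\operatorname{Re}\eta}\le\frac4{5-R^2}<1,\qquad V\le\frac{|\eta|}{\operatorname{Re}\eta}\le\frac1{\sqrt{1-R^2}}. \tag{8}$$

For fixed $R$, the standard deviation is thus $\mathcal O(K^2/\sqrt n)$ on the whole circle, whatever the spectrum of $M$.

(ii) For one-hot features, $\prod_i(I-\eta\phi_i\phi_i^\top)=\operatorname{diag}(z^{N_s})$, where $N_s$ counts the visits to state $s$. The coefficient of $z^j$ selects the states seen exactly $j$ times. Extracting that coefficient still makes sense for general features, which is why complex step sizes are useful.

The next lemma shows that a relative error $\Delta$ in the objective costs only $\Delta^2$ in optimization. It is a perturbed form of the Kantorovich inequality.

**Lemma 3.2 (From filters to optimization).** Let $F$ be real with $|F|\le\Delta\le1$ on $\operatorname{spec}(nM)$. Let $\hat Q$ be real symmetric and put $E=\hat Q-Q[1-F]$. Let $\hat\theta$ minimize $\hat\ell(\theta)=\frac12v(\theta)^\top\hat Qv(\theta)$ over $\Theta$. Then

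$$(1-\Delta^2)\,\ell(\hat\theta)\le\ell^*+3\|E\|,\qquad|\hat\ell(\theta)-\ell(\theta)|\le\Delta\ell(\theta)+\|E\|\quad\text{for all }\theta\in\Theta .$$

*Proof.* We have $Q=\hat Q+Q[F]-E$ and $|u^\top Q[F]v|\le\Delta\|u\|_Q\|v\|_Q$. Since $\|v(\theta)\|^2\le2$, the second claim follows.

Let $\theta^*$ minimize $\ell$ over $\Theta$, and put $\hat v=v(\hat\theta)$ and $u=\hat v-v(\theta^*)$. Then $\|u\|\le2$, and first-order optimality gives $u^\top\hat Q\hat v\le0$. Hence

$$2\ell(\hat\theta)-2\ell^*=2u^\top Q\hat v-\|u\|_Q^2\le2\Delta\|u\|_Q\|\hat v\|_Q-\|u\|_Q^2+6\|E\|\le2\Delta^2\ell(\hat\theta)+6\|E\|.\qquad\square$$

## 4 CONVERGENCE RESULTS WITH COMPLEX STEP SIZES

We need a function $F$ with $F(0)=1$ that is small on $[\beta n,\infty)$. Given $\alpha\in(0,1/2]$ and $\sigma\ge0$, set $n=(1-\alpha)T$ and $x_0=\beta n$, and define

$$F(x)=e^{-\alpha x}\,\frac{\cos(\sigma\sqrt{x-x_0})}{\cosh(\sigma\sqrt{x_0})},\qquad a_j=\frac{d^j}{dx^j}\big[e^xF(x)\big]_{x=0}. \tag{9}$$

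The function $F$ is entire, $a_0=F(0)=1$, and $F=\sum_{j\ge0}a_jP_j$.

**Algorithm 1** Dual updates with complex step sizes

**Input:** $T\ge2$, $\beta$, $\alpha$, $\sigma$.

1. Set $R=1-\alpha/2$ and $L=2+\lceil\alpha^{-1}\log T\rceil$. For $l=1,\dots,L$, set
$$z_l=Re^{2\pi\mathrm il/L},\qquad\eta_l=1-z_l,\qquad c_l=-\frac{\eta_l}L\sum_{j=1}^{L-1}j\,a_{j-1}z_l^{-j}.$$
2. Draw $N\sim\mathrm{Poi}(n)$. If $N>T$, set $\tilde Q=0$. Otherwise run (3) for every $\eta_l$ on the same $N$ samples, and set $\tilde Q=\sum_lc_lS(\eta_l)$.
3. Let $\hat Q$ be the real positive semidefinite matrix nearest to $\tilde Q$ in Frobenius norm.
4. **Return** $\hat\ell(\theta)=\frac12v(\theta)^\top\hat Qv(\theta)$ and a minimizer $\hat\theta$ of $\hat\ell$ over $\Theta$.

The pass over the data takes $\mathcal O(d^2L)$ arithmetic operations per sample. The parameter $\beta$ enters only through the weights $c_l$.

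**Theorem 1.** Suppose Assumptions 2.1 and 2.2 hold, and let

$$\Delta=e^{-\alpha\beta n}\operatorname{sech}\big(\sigma\sqrt{\beta n}\big),\qquad\mathcal E=\frac{C_\alpha K^2}{\sqrt T}\exp\left(\frac{\sigma^2}{8(1-\alpha)}\right).$$

Then Algorithm 1 satisfies

$$(1-\Delta^2)\,\mathbb E\ell(\hat\theta)\le\ell^*+\mathcal E,\qquad\mathbb E\sup_{\theta\in\Theta}\Big(|\hat\ell(\theta)-\ell(\theta)|-\Delta\ell(\theta)\Big)\le\mathcal E .$$

In particular, with $\alpha=1/2$ and the better of the choices $\sigma^2=0$ and $\sigma^2=\log T$,

$$\mathbb E\ell(\hat\theta)-\ell^*\le CK^2\min\left\{e^{-\beta T/2}+T^{-1/2},\ \ e^{-\sqrt{2\beta T\log T}}+T^{-1/4}\right\}. \tag{10}$$

*Proof.* Write $B=\exp(\sigma^2/(8(1-\alpha)))$.

*Step 1: the coefficients.* For complex $x$,

$$\big(\operatorname{Im}\sqrt{x-x_0}\big)^2=\tfrac12\big(|x-x_0|-\operatorname{Re}x+x_0\big)\le x_0+\tfrac12\big(|x|-\operatorname{Re}x\big).$$

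The arithmetic–geometric mean inequality then gives

$$\sigma\big|\operatorname{Im}\sqrt{x-x_0}\big|\le\sigma\sqrt{x_0}+\frac{\sigma^2}{8(1-\alpha)}+(1-\alpha)\big(|x|-\operatorname{Re}x\big).$$

Since $|\cos u|\le e^{|\operatorname{Im}u|}$, we obtain $|e^xF(x)|\le2Be^{(1-\alpha)|x|}$. For $j\ge1$, apply Cauchy's estimate on the circle $|x|=j/(1-\alpha)$ and use $j!\le e\sqrt j\,(j/e)^j$. This yields $|a_j|\le2eB\sqrt j\,(1-\alpha)^j$. As $R>1-\alpha$,

$$\mathcal A:=\sum_{j\ge1}j\,|a_{j-1}|R^{-j}\le C_\alpha B,\qquad\sum_l|c_l|\le2\mathcal A .$$

*Step 2: the bias.* Imagine that the stream is infinite, and let $Q^\circ=\sum_lc_lS(\eta_l)$ for every value of $N$. By (4), $\mathbb E[\eta S(\eta)]=Q[\psi(z,\cdot)]$ at $\eta=1-z$, where

$$\psi(z,x)=1-z-\frac{1-e^{-(1-z)x}}x=\sum_{j\ge0}\psi_j(x)z^j .$$

Expanding $e^{-(1-z)x}=\sum_jP_j(x)z^j$ shows that $j\psi_j=P_{j-1}-\mathbf 1\{j=1\}$ for $j\ge1$. For $1\le j<L$ and $x>0$,

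$$\frac1L\sum_lz_l^{-j}\psi(z_l,x)=\psi_j(x)+\sum_{k\ge1}\psi_{j+kL}(x)R^{kL},$$

and the last sum lies in $[0,R^L]$. Therefore $\mathbb EQ^\circ=Q[f]$ for a function $f$ that is within $\mathcal AR^L$ of $1-\sum_{j\le L-2}a_jP_j$ on $(0,\infty)$. The omitted terms of $F$ contribute at most $\sum_{j\ge L}|a_{j-1}|\le\mathcal AR^L$. Since $R^L\le T^{-1/2}$, (2) gives

$$\|\mathbb EQ^\circ-Q[1-F]\|_F\le2\mathcal AK^2/\sqrt T .$$

*Step 3: the fluctuation.* By (5), (8) and the triangle inequality, $\mathbb E\|Q^\circ-\mathbb EQ^\circ\|_F\le C_\alpha\mathcal AK^2/\sqrt T$.

*Step 4: conclusion.* We have $|F|\le\Delta$ on $[x_0,\infty)$, which contains the spectrum of $nM$. So $Q[1-F]$ is positive semidefinite, with Frobenius norm at most $2K^2$. By Chebyshev's inequality, $\mathbb P(N>T)\le1/(\alpha^2T)$. The projection in line 3 cannot increase the distance to $Q[1-F]$. Hence

$$\mathbb E\|\hat Q-Q[1-F]\|_F\le C_\alpha K^2B/\sqrt T, \tag{11}$$

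and Lemma 3.2 gives the two main bounds. Inequality (10) follows from $\ell\le K^2$ and $\operatorname{sech}^2u\le4e^{-2u}$. □

## 5 LOWER BOUNDS

A single visit to a state cannot reveal whether its transition is deterministic or random. We build two families of problems that differ in how much probability they place on deterministic states, yet are nearly indistinguishable on the states visited more than once.

**Lemma 5.1 (Hard problems).** Let $\alpha\in(0,1/2]$ and $n=T/(1-\alpha)$. Let $\nu$ be a finitely supported probability measure on $[x_-,x_+]\subset(0,\infty)$, and let $\chi$ be a function with $|\chi|\le1$. Define

$$\bar\chi=\int\chi\,d\nu,\qquad\mathcal D=n\sum_{j\ge1}\frac{\left(\int P_j\chi\,d\nu\right)^2}{\int P_j\,d\nu},\qquad\epsilon_n=\frac1{\alpha^2}\sqrt{\frac{1+x_+}n},$$

and suppose $\epsilon_n$ is below a small absolute constant. Then there is a prior on problems with $\rho\equiv1$, $K=3$, $\Theta$ the unit ball, one-hot features on all sampled states, and

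$$\frac{x_-}{(1+\alpha)n}I\preceq M\preceq\frac{x_+}{(1-\alpha)n}I,$$

under which all estimators based on $T$ samples satisfy

$$\mathbb E\ell^*\le\frac{\gamma^2}4(1-\bar\chi^2)+C\epsilon_n,\qquad\mathbb E\ell(\hat\theta)\ge\frac{\gamma^2}4\big(1-2\bar\chi^2\sqrt{\mathcal D}\big)-C\epsilon_n, \tag{12}$$

$$\mathbb E|\hat\ell-\ell(\mathbf e_0)|\ge|\bar\chi|\big(1-2\sqrt{\mathcal D}\big)\,\mathbb E\ell(\mathbf e_0)-C\epsilon_n. \tag{13}$$

*Proof.* *The process.* Let $m=\lceil\frac n2\int x^{-1}d\nu\rceil$. The sampled states are $0,1,\dots,2m$, with features $\mathbf e_0,\dots,\mathbf e_{2m}$. One further state $\bar0$ has feature $-\mathbf e_0$ and sampling probability zero. States $0$ and $\bar0$ are absorbing and give no reward.

Each state $s\ge1$ has a known group $g_s\in\{\pm1\}$, with $m$ states in each group. A transition from $s$ draws a sign $\xi$ with mean $u_s\in\{0,\pm1\}$. It pays $\gamma g_s\xi$, and it moves to $0$ if $\xi=1$ and to $\bar0$ otherwise. Since $\|\zeta\|^2\le5$, Assumption 2.2 holds with $K=3$.

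*The prior.* Draw a uniform sign $h$. Independently for each $s\ge1$, draw a weight $x_s$ from the law proportional to $x^{-1}\nu(dx)$. With probability $(1+hg_s\chi(x_s))/2$, let $u_s$ be a uniform sign, and otherwise let $u_s=0$. Give state $0$ the weight $x_-$. The sampling probabilities $p_s$ are the weights divided by their sum $\Lambda$.

Let $\bar x=1/\int x^{-1}d\nu$ be the mean weight, and let $n'=2m\bar x\in[n,n+2x_+]$. We have $x_+\le n$, so $n'\le3n$. Also $\mathbb E\Lambda=n'+x_-$ and $\operatorname{Var}\Lambda\le x_+n'$. Thus $\mathbb E(\Lambda-n)^2\le Cx_+n$, and the event $\mathcal G=\{|\Lambda-n|\le\alpha n\}$ fails with probability at most $C\epsilon_n$. Our prior is this law conditioned on $\mathcal G$, which gives the stated bounds on $M$.

*The objective.* Because the features are one-hot,

$$2\ell(\theta)=\sum_{s\ge1}p_s\big(\gamma u_s(g_s+\theta_0)-\theta_s\big)^2+p_0(1-\gamma)^2\theta_0^2 .$$

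On $\mathcal G$ and for $\|\theta\|\le1$, we have $\sum_sp_s\theta_s^2\le2x_+/n$. Given $h$, the sum of $x_su_s^2$ over group $g$ has mean $n'(1+hg\bar\chi)/4$ and variance at most $x_+n'$ before conditioning. It follows that, under the prior,

$$\mathbb E\sup_{\|\theta\|\le1}|\ell(\theta)-\ell_h(\theta)|\le C\epsilon_n,\qquad\ell_h(\theta)=\frac{\gamma^2}4\big(1+\theta_0^2+2h\bar\chi\theta_0\big). \tag{14}$$

The minimum of $\ell_h$ is $\gamma^2(1-\bar\chi^2)/4$. This proves the first part of (12).

*Information about $h$.* Drop the conditioning on $\mathcal G$, and reveal $N\sim\mathrm{Poi}(\Lambda)$ samples. Since $\mathbb E(N-n)^2\le C(1+x_+)n$, we have $\mathbb P(N<T)\le C\epsilon_n$. So this experiment reproduces the joint law of $h$ and $T$ samples up to total variation $C\epsilon_n$.

The visit counts $N_s$ are now independent, and their law does not depend on $h$. At a state visited once, the observed sign is uniform regardless of $h$. At each state with $N_s\ge2$, also reveal $u_s^2$. Given the counts and these bits, the data are independent of $h$. Since $P_{j+1}(x)/x=P_j(x)/(j+1)$,

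$$\mathbb P(N_s=j+1)=\frac{\bar x}{j+1}\int P_j\,d\nu,\qquad\mathbb P(u_s^2=1\mid N_s=j+1,h)=\frac12+\frac{hg_s}2\,\frac{\int P_j\chi\,d\nu}{\int P_j\,d\nu}.$$

A coin with success probability $(1+a)/2$ has KL divergence at most $a^2$ from a fair coin. Summing over states, the law of the revealed information under either $h$ has divergence at most $n'\mathcal D/(2n)\le3\mathcal D/2$ from the law with fair bits. By Pinsker's inequality, the total variation distance $\mathrm{TV}$ between the laws for $h=1$ and $h=-1$ is at most $2\sqrt{\mathcal D}$.

Let $\bar h$ be the posterior mean of $h$, so that $\mathbb E|\bar h|=\mathrm{TV}$. Completing the square gives

$$\mathbb E\big[\hat\theta_0^2+2h\bar\chi\hat\theta_0\big]\ge-\bar\chi^2\,\mathbb E\bar h^2\ge-\bar\chi^2\,\mathrm{TV}.$$

With (14), this proves the second part of (12).

Finally, $\ell_h(\mathbf e_0)=\gamma^2(1+h\bar\chi)/2$ lies in $[0,1]$. Le Cam's two-point bound shows that any estimate of it, clipped to $[0,1]$, has mean absolute error at least $\gamma^2|\bar\chi|(1-\mathrm{TV})/2$. With (14), this gives (13). □

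We now choose $\nu$ and $\chi$ to match the filter (9). The mass of $\chi\,d\nu$ sits at the extrema of the cosine. The weights come from a classical type of interpolation formula for entire functions (see Boas, 1954), whose remainder we bound below.

**Lemma 5.2 (Extremal prior).** Fix $\alpha\in(0,1/2]$. Suppose that $x_0:=(1+\alpha)\beta n\le\frac\alpha{16}\log n$, and let

$$\sigma^2=(4+2\alpha)(1+\alpha)\log n,\qquad\omega=\sigma\sqrt{x_0}.$$

For all $n\ge n_0(\alpha)$, there is a pair $(\nu,\chi)$ with

$$x_-=x_0,\qquad x_+\le C_\alpha\log n,\qquad|\bar\chi-(1-\alpha)\operatorname{sech}\omega|\le4n^{-1/2},\qquad\mathcal D\le n^{-\alpha/2}.$$

*Proof.* *Step 1: interpolation.* For $k\in\mathbb Z$, let

$$x_k=x_0+\frac{\pi^2k^2}{\sigma^2},\qquad w_k=(-1)^k\frac{\omega\tanh\omega}{\omega^2+\pi^2k^2}.$$

The partial fraction expansion of $\coth$ gives $\sum_k|w_k|=1$.

Let $G$ be either the constant $1$ or one of the $P_j$, so that $|G(x)|\le e^{|x|-\operatorname{Re}x}$ on $\mathbb C$. Put $f(t)=e^{-\alpha x}G(x)$ at $x=x_0+t^2/\sigma^2$. For such $x$,

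$$|x|-\operatorname{Re}x\le2(\operatorname{Im}t)^2/\sigma^2,\qquad-\operatorname{Re}x\le(\operatorname{Im}t)^2/\sigma^2 .$$

Let $y=(1+\alpha)\log n=\sigma^2/(4+2\alpha)$. Then $|f|\le e^{y/2}$ on the strip $|\operatorname{Im}t|\le y$. The hypothesis on $x_0$ implies $\omega\le y/2$.

Integrate $f(t)/((t^2+\omega^2)\sin t)$ around this strip. The vertical sides, placed at odd multiples of $\pi/2$, contribute nothing in the limit. The residue at $\pi k$ is $(-1)^kf(\pi k)/(\omega^2+\pi^2k^2)$. The residue at each of $\pm\mathrm i\omega$ is $-G(0)/(2\omega\sinh\omega)$. On the horizontal sides, $|\sin t|\ge\sinh y$ and $|t^2+\omega^2|\ge(\operatorname{Re}t)^2+(y-\omega)^2$. Multiplying the residue identity by $\omega\tanh\omega$ gives

$$\Big|\sum_kw_ke^{-\alpha x_k}G(x_k)-G(0)\operatorname{sech}\omega\Big|\le\frac\omega{y-\omega}\cdot\frac{e^{y/2}}{\sinh y}\le3n^{-(1+\alpha)/2}.$$

*Step 2: truncation.* Let $X=\alpha^{-1}\log n$. Let $\varsigma$ be the signed measure obtained by placing mass $w_ke^{-\alpha x_k}$ at $x_k$ for each $k$ with $x_k\le X$. Its total variation is at most one. The discarded masses have absolute sum at most $1/n$. Hence, for all $j\ge1$,

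$$|\varsigma(\mathbb R)-\operatorname{sech}\omega|\le4n^{-(1+\alpha)/2},\qquad\Big|\int P_j\,d\varsigma\Big|\le4n^{-(1+\alpha)/2}. \tag{15}$$

*Step 3: a common background.* Let $J=\lceil4X\rceil$. Form $\nu$ from $(1-\alpha)|\varsigma|$ by spreading the remaining mass, which is at least $\alpha$, uniformly over $\{x_0+1,\dots,x_0+J\}$. Set $\chi=(1-\alpha)\,d\varsigma/d\nu$. The claims on $x_\pm$ and $\bar\chi$ follow.

For $1\le j\le J$,

$$\int P_j\,d\nu\ge\frac\alpha JP_j(x_0+j)\ge\frac{\alpha e^{-x_0}}{eJ^{3/2}}.$$

By (15), these indices contribute at most $C_\alpha n^{-15\alpha/16}\log^{5/2}n$ to $\mathcal D$. For $j>J$, the $j$th ratio in $\mathcal D$ is at most $\int P_j\,d|\varsigma|$. These indices therefore contribute at most $n\,\mathbb P(\mathrm{Poi}(X)>J)\le ne^{(e-1)X-J}\le n^{-3}$. □

Two low-dimensional examples complete the lower bounds. The second explains why Assumption 2.2 is needed.

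**Lemma 5.3 (Two-point bounds).** Let $\beta\le1/64$.

(a) Every estimator has expected excess error $\Omega(T^{-1/2})$ on some problem in $\mathcal C(\beta)$.

(b) If Assumption 2.2 is dropped, every estimator has expected excess error $\Omega(\min\{1,1/(\beta T)\})$ on some problem with $d=2$, $\rho\equiv1$ and $|r|\le1$.

*Proof.* Write $D=\phi-\gamma\phi'$. Since $\gamma\ge1/2$, any finitely supported law of $(\phi,D,r)$ with $\|\phi\|,\|D\|\le1/4$ can be realized. It suffices to use unsampled next states with features $(\phi-D)/\gamma$. Let $h=\pm1$ be unknown.

(a) Take $d=1$, $\phi=1/4$ and $r=1$. Let $D=\pm1/4$ have mean $ha/4$. Then $\ell(\theta)=\frac12(1-ha\theta/4)^2$, and the excess error is at least $a/8$ whenever $h\theta\le0$. The KL divergence per sample is $\mathcal O(a^2)$. Apply Le Cam's bound with $a$ a small multiple of $T^{-1/2}$.

(b) Index the two coordinates by $g=\pm1$, and let $p=\frac12-\beta$. For each $g$, take

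$$(\phi,D,r)=\begin{cases}(2\sqrt\beta\,\mathbf e_g,\ \mathbf e_1/4,\ g/4)&\text{with probability }p,\\(\mathbf e_g/4,\ 0,\ 0)&\text{with probability }\beta(1+hga).\end{cases}$$

Then $M\succeq\beta I$ and

$$\ell(\theta)=\sum_{g=\pm1}\frac{2p^2(g-\theta_1)^2}{64p+1+hga}.$$

This quadratic in $\theta_1$ has curvature of constant order and minimizer $-ha/(64p+1)$. The KL divergence per sample is $\mathcal O(\beta a^2)$. Apply Le Cam's bound with $a$ a small multiple of $\min\{1,(\beta T)^{-1/2}\}$. □

## 6 SAMPLE COMPLEXITY AND EXACT CONSTANTS

**Theorem 2.** There are absolute constants $\varepsilon_0,\beta_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $\beta\le\beta_0$, the sample complexity of $\mathcal C(\beta)$ is

$$T^*(\varepsilon,\beta)=\Theta\left(\frac1{\varepsilon^2}+\frac{\log^2(1/\varepsilon)}{\beta\log(1/\beta)}\right).$$

*Proof.* *Upper bound.* Let $T$ be a large constant multiple of the displayed expression. If $\varepsilon\le\beta^{1/8}$, then $\beta T$ is at least a large multiple of $\log(1/\varepsilon)$, so the first bound in (10) is at most $\varepsilon$.

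Now let $\varepsilon>\beta^{1/8}$. Since $T$ is at least a large multiple of $\beta^{-1/2}$, the term $T^{-1/4}$ is at most a small multiple of $\varepsilon$. Also $\beta T\log T$ is at least a large multiple of $\log^2(1/\varepsilon)$. So the second bound in (10) is at most $\varepsilon$.

*Lower bound.* Lemma 5.3(a) gives $T^*=\Omega(\varepsilon^{-2})$. This term dominates when $\varepsilon<\beta$, so assume $\varepsilon\ge\beta$.

Apply Lemmas 5.1 and 5.2 with $\alpha=1/2$. For large $T$ with $\beta T\le(\log T)/1600$, their hypotheses hold, the prior is supported on $\mathcal C(\beta)$, and

$$\omega\le5\sqrt{\beta T\log T}\le\tfrac18\log T .$$

Thus $\operatorname{sech}^2\omega\ge e^{-2\omega}\ge T^{-1/4}$, which dominates $\epsilon_n=\mathcal O(\sqrt{\log T/T})$. By (12), the minimax excess error is

$$\Omega\big(e^{-10\sqrt{\beta T\log T}}\big). \tag{16}$$

Take $T=\big\lfloor\frac{\log^2(1/\varepsilon)}{3200\,\beta\log(1/\beta)}\big\rfloor$. For small $\beta_0$, we have $\beta^{-1/2}\le T\le\beta^{-2}$. It follows that $\beta T\le(\log T)/1600$ and $\beta T\log T\le\log^2(1/\varepsilon)/1600$. So (16) is $\Omega(\varepsilon^{1/4})$, which exceeds $\varepsilon$ for small $\varepsilon_0$. The minimax error is nonincreasing in $T$, and the claim follows. □

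**Theorem 3.** Let $T\to\infty$ with $\beta T\log T\to c\in[0,\infty)$. For the classes $\mathcal C(\beta)$,

$$\Gamma^*=\coth^2(2\sqrt c),\qquad\Delta^*=\operatorname{sech}(2\sqrt c).$$

In particular, no finite approximation factor is achievable when $c=0$.

*Proof.* Fix $\alpha$ and apply Theorem 1 with $\sigma^2=4(1-\alpha)^2\log T$. Then $\mathcal E=\mathcal O(T^{-\alpha/2})\to0$ and $\Delta\to\operatorname{sech}(2(1-\alpha)^{3/2}\sqrt c)$. Let $\alpha\downarrow0$ and use $1/(1-\operatorname{sech}^2u)=\coth^2u$. This gives both upper bounds.

For the lower bounds, fix $\alpha$ and apply Lemmas 5.1 and 5.2. Then $\mathcal D\to0$, $\epsilon_n\to0$ and $\bar\chi\to\chi_\alpha:=(1-\alpha)\operatorname{sech}\omega_\alpha$, where

$$\omega_\alpha^2=\frac{(4+2\alpha)(1+\alpha)^2}{1-\alpha}\,c .$$

Average any uniform guarantee over the prior. By (12) and (13), $\Gamma^*\ge1/(1-\chi_\alpha^2)$ and $\Delta^*\ge\chi_\alpha$. As $\alpha\downarrow0$, $\chi_\alpha\to\operatorname{sech}(2\sqrt c)$. □

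When the condition number is bounded, finite approximation factors become achievable with polynomially fewer samples.

**Theorem 4.** Fix $\kappa>1$ and an integer $k\ge1$. Let $T\to\infty$ with $T\beta^{k/(k+1)}\to\infty$ and $T\beta^{(k+1)/(k+2)}\to0$. For the classes $\mathcal C(\beta,\kappa)$,

$$\Gamma^*=\coth^2\omega_k,\qquad\Delta^*=\operatorname{sech}\omega_k,\qquad\text{where }\ \omega_k=k\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

*Proof.* Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$. It satisfies $\mathrm{Ch}_k\big(\frac{\kappa+1}{\kappa-1}\big)=\cosh\omega_k$. Implicit constants in this proof may depend on $k$ and $\kappa$.

*Upper bound.* Let $n=T/2$, $x_0=\beta n$ and $x_1=\kappa x_0$. The hypotheses give $x_1\to0$ and $nx_1^k\to\infty$. Define

$$F(x)=\operatorname{sech}(\omega_k)\,\mathrm{Ch}_k\Big(\frac{x_1+x_0-2x}{x_1-x_0}\Big)=1+\sum_{j=1}^kf_jx^j .$$

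Then $|F|\le\operatorname{sech}\omega_k$ on $[x_0,x_1]$, and $f_j=\mathcal O(x_1^{-j})$.

Use the $k$ step sizes $\eta_l=e^{2\pi\mathrm il/k}/(2\sqrt{x_1})$. Once $x_1\le1$, Lemma 3.1 applies with $q\le e/4$ and $V\le1$. Set

$$\tilde Q=\sum_{j=1}^k(j+1)!\,f_j\,\frac1k\sum_{l=1}^k(-\eta_l)^{-j}S(\eta_l).$$

By (4), $\mathbb ES(\eta)=-\sum_{i\ge1}(-\eta)^iQ[x^i]/(i+1)!$. The average over $l$ retains the indices $i\equiv j\pmod k$. Since $|\eta_l|x\le\sqrt{x_1}$ on the spectrum, $\mathbb E\tilde Q=Q[1-F]+\mathcal O(\sqrt{x_1})$. By (5), the standard deviation of $\tilde Q$ is $\mathcal O((nx_1^k)^{-1/2})=o(1)$. Treat the event $N>T$ as in Algorithm 1, follow its lines 3 and 4, and apply Lemma 3.2.

*Lower bound.* Fix a small $\alpha$, and let $n=T/(1-\alpha)$, $x_-=(1+\alpha)\beta n$ and $x_+=(1-\alpha)\kappa\beta n$. Take the $k+1$ extremal points of $\mathrm{Ch}_k$, transported to $[x_-,x_+]$.

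The Lagrange weights for extrapolating from these points to $0$ sum to one and alternate in sign. Their absolute sum is therefore $W=\mathrm{Ch}_k\big(\frac{x_++x_-}{x_+-x_-}\big)$. Let $\varsigma$ be the signed measure with these weights divided by $W$. Take $\nu=|\varsigma|$ and $\chi=d\varsigma/d\nu$. Then $\bar\chi=1/W$, and $\int x^jd\varsigma=0$ for $1\le j\le k$.

For $1\le j\le k$, Taylor's theorem gives $|\int P_j\,d\varsigma|\le x_+^{k+1}$, while $\int P_j\,d\nu\ge x_-^k/(e\,k!)$ once $x_+\le1$. The indices $j>k$ contribute at most $n\,\mathbb P(\mathrm{Poi}(x_+)>k)\le nx_+^{k+1}$ to $\mathcal D$. Thus

$$\mathcal D=\mathcal O(nx_+^{k+1})=\mathcal O(T^{k+2}\beta^{k+1})\to0 .$$

Lemma 5.1 gives $\Gamma^*\ge1/(1-W^{-2})$ and $\Delta^*\ge1/W$. Finally, $W\to\cosh\omega_k$ as $\alpha\downarrow0$. □

## 7 CONSEQUENCES FOR GRADIENT TD LEARNING

**The choice of objective.** The original GTD algorithm minimizes $\|b-A\theta\|^2$ and ignores $M$ (Sutton et al., 2008). In Theorem 4 with $k=1$, the matrix $Q[1-F]$ is proportional to $Z^\top Z$, which represents exactly this objective. So for $\beta^{-1/2}\ll T\ll\beta^{-2/3}$ and fixed $\kappa$, it is an optimal surrogate for the constrained MSPBE. Its factor $(\kappa+1)^2/(4\kappa)$ cannot be improved in the worst case by any use of the samples of $M$.

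**Bellman error without double sampling.** With one-hot features, the MSPBE equals the mean squared Bellman error. The classical unbiased estimate of that error needs two transitions from the same state (Baird, 1995). Suppose every sampled state has probability at least $\beta$ and the TD error has a bounded fourth moment. Theorem 1 estimates the error to any fixed accuracy from $\mathcal O(1/(\beta\log(1/\beta)))$ single transitions. At that sample size, a state of probability $\beta$ is unlikely to be seen at all. Our hard problems are one-hot on the sampled states, so Theorem 3 is sharp for this task as well.

**Nonlinear value functions and control.** The proof of (11) uses neither the dimension of $\zeta$ nor its form. We may take $\zeta$ to be the scalar TD error of any fixed value function, including a neural network, or the TD error of the Bellman optimality equation. If Assumption 2.2 holds for this scalar, we obtain an estimate of its squared projection onto the linear features, with error $\Delta\ell+\mathcal E$. The computation then needs only $\mathcal O(dL)$ memory and operations per sample. This evaluates a given candidate and does not optimize over a nonlinear class.

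**Markov noise.** Suppose that, given the past, the sample $\tau$ steps ahead is within total variation $\epsilon_{\rm mix}$ of the law defining (1). Keep every $\tau$th sample. The resulting $T'=\lfloor T/\tau\rfloor$ samples can be coupled with i.i.d. samples, except with probability $T'\epsilon_{\rm mix}$. By (2), the bound (10) holds with $T'$ in place of $T$ and an extra term $K^2T'\epsilon_{\rm mix}$. We do not claim that this is optimal.

## 8 CONCLUSIONS

For i.i.d. data and under a fourth-moment condition, we determined the dimension-free sample complexity of MSPBE minimization over the unit ball. The smallest eigenvalue of the feature covariance contributes an additive term that depends only logarithmically on the accuracy. Finite approximation factors first become possible when $\beta T\log T$ is of constant order, and the optimal factor there is known exactly. Combining GTD dual updates at complex step sizes attains these limits.

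Three questions remain open. The first is whether the optimization guarantee can be attained in one pass with memory nearly linear in $d$. The second is the sharp threshold under Markov noise. The third is the threshold for Gaussian features, which our one-hot lower bounds do not cover.
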